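# Recompute at Your Own Risk! A Sharp Bit Threshold for Unbiased Quantized Checkpoints in Wide Gaussian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Activation quantization is often combined with checkpointing: one tensor is quantized and stored, and the layers after it are recomputed. An unbiased quantizer does not make the recomputed values unbiased. We determine how many bits the best encoder and decoder need to do so. Our setting has unit-norm inputs of dimension $d\to\infty$, a hard budget of $R$ bits per coordinate, free shared randomness, and a block described by a dot-product kernel $\kappa$. It covers infinitely wide Gaussian networks, and a Gaussian layer of any width when the encoder ignores the weights.

If $\tau$ is the radius of convergence of $\kappa$, there is a threshold at $R^*=\frac12\log_2\frac{\tau+1}{\tau-1}$. Above it, the optimal variance tends to $\kappa(1/(1-4^{-R}))-1$. Below it, the variance is exponentially large, at least along a subsequence of dimensions. For GELU with pre-activation variance $q$, the threshold is $\frac12\log_2(1+2q)$. For ReLU and $d\ge4$, no finite number of bits gives an unbiased estimate of finite variance. For $L$ layers with $1<\tau<\infty$, the threshold is bounded, logarithmic or linear in $L$ in the ordered, critical and chaotic phases. We also find the exact limiting trade-off between bias and variance. The optimal schemes use exponentially large codebooks.

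## 1. Introduction

Backpropagation needs the activations of the forward pass, and keeping them takes much of the memory used in training. Quantization stores them with fewer bits. Checkpointing stores fewer of them and recomputes the rest (Chen et al., 2016).

TINYSCRIPT (Fu et al., 2020) does both. It minimizes the variance of an unbiased quantizer, and it stores only the quantized input of each `bn-relu-conv` chain. Its authors note that the recomputed output of `bn` has the correct mean. They then analyze training as if every activation had been quantized directly.

This step is valid for affine maps and fails for nonlinear ones. If $0$ is stochastically rounded to $\pm1$, the recomputed ReLU has mean $1/2$. For a coordinatewise ReLU the repair is easy, since one can put a quantization level at the kink. Larger savings require longer blocks, however, and these mix the coordinates before applying a nonlinearity. One might still hope to remove the bias with a better encoder and decoder. We therefore ask: *how many bits must a checkpoint have for the block behind it to be recomputed without bias, and what is the least possible variance?*

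We answer this for unit-norm inputs in high dimension and blocks $F$ with $\langle F(x),F(x')\rangle=\kappa(x\cdot x')$. The encoder and decoder are arbitrary, and the bit budget is a hard cap. Our contributions are as follows.

* **A sharp threshold.** We find the limiting optimal variance above $R^*$ and its exponential growth rate below $R^*$ (Theorem 1). The transition is discontinuous: for $1<\tau<\infty$, the limiting variance stays bounded as $R$ decreases to $R^*$.

* **The value of bias.** We find the whole limiting trade-off between bias and variance (Theorem 2). Allowing a vanishing bias lowers a finite threshold by less than half a bit. For one Gaussian layer of width $m\gg d$, the lower bound in this trade-off also holds for encoders that see the weights (Theorem 3).

* **Activations and depth.** We compute the threshold for GELU, prove an impossibility result for ReLU, and obtain a law relating bits to the number of recomputed layers (Section 5). Fu et al. (2020, Remark 2) relate bits to depth through a fitted prior and a numerical plot. In our model the law is proved, with matching bounds over all schemes.

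## 2. Related Works

**Quantized Checkpoints.** Chakrabarti & Moseley (2019) and Fu et al. (2020) recompute activations from quantized ones. GACT (Liu et al., 2022) extends the approach to general architectures and combines it with checkpointing. It bounds the bias by a constant times the compression variance, and its convergence bound keeps a bias term. Wei et al. (2026) show that compression gives unbiased gradients for linear operators, and they study the errors caused by nonlinear ones. Lin et al. (2026) bound the error of recomputing from quantized inputs. These analyses substitute a dequantized tensor into the original computation. They do not determine what other decoders can achieve.

**Unbiased Nonlinear Estimates.** ZipML (Zhang et al., 2017) uses independent quantized copies to estimate polynomials without bias, and approximates other functions by polynomials. Removing the truncation bias of a series by sampling its terms is a standard device (Kar & Karnick, 2012; Rhee & Glynn, 2015), and we use it too. The difficulty here is that every term, however high its degree, must fit in the same number of bits.

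**Limits of Vector Compression.** The closest sharp results concern the identity map, for which $\kappa(t)=t$. Safaryan et al. (2022) prove a lower bound that gives variance $1/(4^R-1)$ for unbiased compressors. Albasyoni et al. (2020) show that its version for contractive compressors is asymptotically tight. We borrow their primitive of sampling points until one falls in a spherical cap. The linear problem has no positive threshold, and Theorem 1 recovers the value $1/(4^R-1)$ as a special case.

**Kernels and Orthogonal Polynomials.** Wide Gaussian networks are described by compositions of dot-product kernels (Daniely et al., 2016), and their ordered and chaotic phases were identified by Poole et al. (2016). Exponential estimates for Gegenbauer polynomials like Lemma 1 are familiar from the theory of spherical codes (Kabatiansky & Levenshtein, 1978). Inequality (6) is a trace-norm bound of the kind used in communication complexity (Linial & Shraibman, 2009). Our main technical point is that cap sampling attains the threshold given by this bound.

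## 3. Methodology

We first define the problem and state the main theorem, and then construct the scheme that attains it.

### 3.1. Overview and Problem Formulation

Let $d\ge3$, and let $X$ have the uniform distribution $\mu$ on the unit sphere $\mathbb S\subset\mathbb R^d$.

**Assumption 1.** *The block is a map $F$ from $\mathbb S$ to a real Hilbert space with $\langle F(x),F(x')\rangle=\kappa(x\cdot x')$. Here $\kappa(t)=\sum_{n\ge0}a_nt^n$ does not depend on $d$, all $a_n\ge0$, and $\kappa(1)=1$. We write $\tau\in[1,\infty]$ for the radius of convergence, and set $\kappa(t)=\infty$ at positive $t$ where the series diverges.*

The basic example is a layer with activation $\varphi$, normalized so that $\mathbb E\varphi(Z)^2=1$ for $Z\sim\mathcal N(0,1)$. Then $F(x)$ is the function $w\mapsto\varphi(w\cdot x)$ in $L^2(\mathcal N(0,I_d))$, and $a_n$ is the square of the $n$-th orthonormal Hermite coefficient of $\varphi$. A stack of $L$ infinitely wide layers has the $L$-fold composition of $\kappa$ as its kernel (Daniely et al., 2016).

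An *$N$-scheme* has a random seed that is independent of the input and costs nothing to store. The encoder maps the input and the seed to one of $N$ messages. The decoder maps the message and the seed to an estimate $Y$ of $F(x)$, and has no other information about $x$. Private coins can be included in the seed. The second moment and squared bias are

$$V=\mathbb E\|Y\|^2,\qquad B=\mathbb E\big\|\mathbb E[Y\mid X]-F(X)\big\|^2 .$$

The scheme is *unbiased* if $B=0$, and its variance is then $V-1$. The weight gradient of the next layer is the outer product of a backward vector with $F(x)$. For a fixed backward vector, $V-1$ is therefore also the relative variance of that gradient. This is the role played by $Q^2$ in Theorem 5 of Fu et al. (2020).

The basic example also covers a Gaussian layer of finite width when the encoder ignores its weights, as TINYSCRIPT's does. Errors are then averaged over the weights. Indeed, averaging the estimate of one neuron over the weights of the others increases neither $V$ nor $B$.

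A scheme has *rate $R$* if $N=\lfloor2^{Rd}\rfloor$. Let $V_d(R)$ be the infimum of $V$ over unbiased schemes of rate $R$, with $\inf\emptyset=\infty$. Put

$$\rho=1-4^{-R},\qquad R^*=\tfrac12\log_2\frac{\tau+1}{\tau-1},$$

with $R^*=\infty$ for $\tau=1$ and $R^*=0$ for $\tau=\infty$.

**Theorem 1.** *Suppose that Assumption 1 holds.*

*(1) If $R>R^*$, then $\lim_{d\to\infty}V_d(R)=\kappa(1/\rho)<\infty$.*

*(2) If $0<R<R^*$, then $\limsup_{d\to\infty}\frac1d\log_2V_d(R)=R^*-R$. This is a limit if $a_n^{1/n}\to1/\tau$ along the even integers or along the odd integers.*

*The upper bounds are attained by schemes that are unbiased at every $x\in\mathbb S$ and have the same second moment at every $x$.*

**Remark 1.** For $1<\tau<\infty$, the rate $R^*$ corresponds to $1/\rho=(\tau+1)/2$. The limiting second moment thus jumps from the finite value $\kappa((\tau+1)/2)$ to infinity. The formula $\kappa(1/\rho)$ stops applying well before it diverges.

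### 3.2. Decomposition into Degrees

We use standard facts about spherical harmonics (Atkinson & Han, 2012). The harmonics of degree $k$ form a space of dimension $D_k=\frac{2k+d-2}{d-2}\binom{k+d-3}{k}$. Let $f_k(x)\in\mathbb R^{D_k}$ list the values at $x$ of an orthonormal basis of this space, divided by $\sqrt{D_k}$. Then

$$\langle f_k(x),f_k(x')\rangle=P_k(x\cdot x'),$$

where $P_k$ is the Gegenbauer polynomial normalized by $P_k(1)=1$. Its $k$ zeros lie in $(-1,1)$ and are symmetric about $0$. It satisfies $|P_k|\le1$ on $[-1,1]$ and

$$(1-t^2)P_k''-(d-1)tP_k'+k(k+d-2)P_k=0. \tag{1}$$

For fixed $k$, we have $P_k(t)\to t^k$ uniformly on $[-1,1]$ as $d\to\infty$.

The Gegenbauer expansion of a monomial (Olver et al., 2010, §18.18) gives $\kappa=\sum_kb_kP_k$, where

$$b_k=D_k\sum_{j\ge0}a_{k+2j}\,\frac{(k+2j)!}{2^{k+2j}\,j!\,(d/2)_{k+j}} \tag{2}$$

and $(x)_i=x(x+1)\cdots(x+i-1)$. All terms are nonnegative, so $\sum_kb_kP_k(u)=\kappa(u)$ also holds for $u\ge1$. In particular $\sum_kb_k=1$. The term $j=0$ in (2) tends to $a_k$ as $d\to\infty$. Since $\sum_ka_k=1$, it follows that $\sum_k|b_k-a_k|\to0$.

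The kernel determines $F$ up to an isometry of its closed span, and projecting $Y$ onto that span increases neither $V$ nor $B$. We may therefore take

$$F(x)=\bigoplus_k\sqrt{b_k}\,f_k(x).$$

### 3.3. Coding a Single Degree

Let $T$ be one coordinate of $X$, and let $c(t)=\mathbb P(T\ge t)$. For $0\le t<1$,

$$\frac{(1-t^2)^{(d-1)/2}}{2d}\le c(t)\le\frac{(1-t^2)^{(d-1)/2}}2. \tag{3}$$

For the lower bound, project the cap onto its base, and note that the area of $\mathbb S$ is at most $2d$ times the volume of the unit ball of $\mathbb R^{d-1}$. For the upper bound, $1-T^2$ has the law $\mathrm{Beta}(\frac{d-1}2,\frac12)$, which stochastically dominates $\mathrm{Beta}(\frac{d-1}2,1)$.

In *cap sampling at height $t$*, the seed contains $N-1$ independent uniform points. The encoder stores the index of the first point $Z$ with $Z\cdot x\ge t$, or a failure symbol if there is none. It succeeds with probability

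$$p(t)=1-(1-c(t))^{N-1}\ge\tfrac12\min\{1,(N-1)c(t)\}.$$

Given success, $Z$ is uniform on the cap. The Funk–Hecke formula then gives $\mathbb Ef_k(Z)=M_k(t)f_k(x)$, where $M_k(t)=\mathbb E[P_k(T)\mid T\ge t]$. If $M_k(t)\ne0$, we obtain an unbiased estimate of $f_k(x)$:

$$\hat f_k=\frac{\mathbf 1_{\rm success}\,f_k(Z)}{p(t)M_k(t)},\qquad \mathbb E\|\hat f_k\|^2=\frac1{p(t)M_k(t)^2}. \tag{4}$$

Fix a rate $R$ and a height $0<t<\sqrt\rho$, and let $d\to\infty$. By (3), $p(t)\to1$, and the law of $T$ given $T\ge t$ concentrates at $t$. Hence the second moment in (4) tends to $t^{-2k}$ for each fixed $k$.

This argument does not reach degrees comparable to $d$, where $M_k(t)$ may be tiny or zero. For high degrees we use a smaller cap and accept that the encoder usually fails. Two lemmas control the cost.

For $k\ge1$, set

$$\nu=\frac{k(k+d-2)}{(d-1)^2},\qquad s=\sqrt{\frac{4\nu}{1+4\nu}},$$

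and for $t\ge s$ set

$$y(t)=\frac{2\nu}{t+\sqrt{t^2-4\nu(1-t^2)}},\qquad \ell(t)=\int_1^ty(v)\,dv .$$

**Lemma 1.** *On $[s,\infty)$, the polynomial $P_k$ is positive and increasing, and $\ln P_k(t)\ge(d-1)\ell(t)$.*

*Proof.* Let $z_1,\dots,z_k$ be the zeros of $P_k$, and let $z$ be the largest. On $(z,\infty)$ the function

$$h(t)=\frac{P_k'(t)}{(d-1)P_k(t)}=\frac1{d-1}\sum_i\frac1{t-z_i}$$

satisfies $h>0$ and $h'<0$. Equation (1) becomes

$$(1-t^2)h^2-th+\nu=-\frac{(1-t^2)h'}{d-1}.$$

Regard the left side as a quadratic in $h$. One of its roots is $y(t)$.

For $t>1$, the quadratic is concave and positive at $0$, while the right side is negative. Hence $h(t)>y(t)$.

For $\max(z,s)<t<1$, the right side is positive, so $h(t)$ lies outside the closed interval between the two real roots. The smaller root is $y(t)$. As $t\uparrow1$, the larger root tends to infinity and $h$ stays bounded. By continuity, $h<y$ on the whole range. Since $y$ is bounded on $[s,1]$ and $h$ blows up at $z$, we must have $z<s$.

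Integrating the two comparisons from $1$ to $t$ proves the bound. ∎

For $u>1$, define

$$r(u)=\sqrt{\frac2{u+1}},\qquad A(u)=\tfrac12\ln\frac{u+1}{u-1}=-\tfrac12\ln\big(1-r(u)^2\big).$$

**Lemma 2.** *For all $\nu>0$ and $u>1$:*

*(a) $\ell(u)+2\ell(s)+\frac12\ln(1-s^2)+A(u)\ge0$;*

*(b) if $s\le r(u)$, then $\ell(u)+2\ell(r(u))\ge0$.*

*Proof.* (a) The derivative of the left side in $u$ is $(\xi-1)/(u^2-1)$, where $\xi=(u^2-1)y(u)$. The number $\xi$ is the positive solution of $\xi^2+u\xi=\nu(u^2-1)$. Thus $\xi-1$ has the sign of $\nu(u^2-1)-(1+u)$, and the minimum is attained at $u_0=1+1/\nu$.

Write $s=1/\cosh\theta$ with $\theta>0$, so that $4\nu=1/\sinh^2\theta$. The substitution $t=s\cosh v$ gives $2y\,dt=(\coth\theta-\coth(v+\theta))\,dv$. Therefore

$$2\ell(s\cosh v)=(v-\theta)\coth\theta-\ln\frac{\sinh(v+\theta)}{\sinh2\theta}.$$

The point $s$ corresponds to $v=0$, and $u_0=1+4\sinh^2\theta$ corresponds to $v=3\theta$. At $u_0$, the four terms in (a) are

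$$\theta\coth\theta-\tfrac12\ln(2\cosh2\theta),\qquad \ln(2\cosh\theta)-\theta\coth\theta,\qquad \ln\tanh\theta,\qquad \tfrac12\ln\frac{2\cosh2\theta}{4\sinh^2\theta}.$$

Their sum is zero.

(b) Let $\Psi(t)=\ell(2/t^2-1)+2\ell(t)$ on $[s,1]$. We have $\Psi(1)=0$, and part (a) with $u=2/s^2-1$ gives $\Psi(s)\ge0$. Differentiation gives

$$\frac{t\,\Psi'(t)}{8\nu}=\frac1{2+2\sqrt{1-4\nu(t^{-2}-1)}}-\frac1{2-t^2+\sqrt{(2-t^2)^2+16\nu(1-t^2)}}.$$

The first denominator increases with $t$ and the second decreases. So $\Psi'$ can change sign only from positive to negative, and $\Psi$ attains its minimum at an endpoint. In particular $\Psi(r(u))\ge0$. ∎

The lemmas yield a single budget that works for all degrees.

**Proposition 1.** *Let $u>1$ and $N-1\ge2d\,e^{(d-1)A(u)}$. For every $k\ge1$, cap sampling at height $t_k=\max\{r(u),s\}$ gives an unbiased estimate of $f_k(x)$ with second moment at most $2P_k(u)$.*

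*Proof.* By Lemma 1, $M_k(t_k)\ge P_k(t_k)\ge e^{(d-1)\ell(t_k)}$ and $P_k(u)\ge e^{(d-1)\ell(u)}$. By (3),

$$p(t_k)\ge\tfrac12\exp\Big((d-1)\big[A(u)+\tfrac12\ln(1-t_k^2)\big]\Big),$$

because the bracket is zero if $t_k=r(u)$ and negative otherwise. Multiply these bounds. Lemma 2(b) applies if $t_k=r(u)$, and Lemma 2(a) applies if $t_k=s$. In both cases $p(t_k)M_k(t_k)^2P_k(u)\ge\frac12$, and (4) completes the proof. ∎

### 3.4. The Full Scheme and Its Cost

Let $R>R^*$. Choose $1<u<u'<\tau$ with $A(u)<R\ln2$, and put $\eta=\sqrt{u/u'}$. For large $d$, the budget $N=\lfloor2^{Rd}\rfloor$ satisfies the hypothesis of Proposition 1.

> **Algorithm 1** Unbiased checkpoint
>
> **Input:** $x\in\mathbb S$, a cutoff $K$, and a height $0<t<\sqrt\rho$
>
> 1. The seed selects a branch. Each degree $k>K$ is a branch of probability $\pi_k=(1-\eta)\eta^k$. The remaining probability $\pi_{\rm low}=1-\eta^{K+1}$ goes to the *low* branch.
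> 2. In the low branch, run cap sampling at height $t$. Decode as $\pi_{\rm low}^{-1}\bigoplus_{k\le K}\sqrt{b_k}\,\hat f_k$.
> 3. In branch $k$, run cap sampling at height $t_k$. Decode as $\pi_k^{-1}\sqrt{b_k}\,\hat f_k$.
> 4. Set all other components of the output to zero.

*Proof of the upper bounds in Theorem 1.* Every component of the output is unbiased at every $x$. The zeros of $P_k$ are real and symmetric, and $(u^2-z^2)/(u'^2-z^2)\le u^2/u'^2$ for $|z|<1$. Hence $P_k(u)\le\eta^{2k}P_k(u')$, and so $b_kP_k(u)\le\eta^{2k}\kappa(u')$.

By Proposition 1, the branches $k>K$ contribute at most

$$\sum_{k>K}\frac{2b_kP_k(u)}{\pi_k}\le\frac{2\kappa(u')\,\eta^{K+1}}{(1-\eta)^2}$$

to the second moment, for all large $d$. The contribution of the low branch tends to $\pi_{\rm low}^{-1}\sum_{k\le K}a_kt^{-2k}$. Letting $t\uparrow\sqrt\rho$ and then $K\to\infty$ gives $\limsup_dV_d(R)\le\kappa(1/\rho)$. This is finite because $1/\rho<\tau$.

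Now let $R<R^*<\infty$. For any $R'>R^*$, take the scheme just constructed at rate $R'$, with $N'$ messages. Let the seed also select a uniformly random set of $N-1$ messages. Store the message if it belongs to this set, and store a failure symbol otherwise. Multiply the output by $N'/(N-1)$ on success, and output zero on failure. This preserves the mean and multiplies $V$ by $N'/(N-1)$. Thus $V_d(R)=O(2^{(R'-R)d})$, and we let $R'\downarrow R^*$. ∎

Algorithm 1 searches exponentially many points. Its purpose is to show that the lower bounds of the next section cannot be improved.

## 4. Analysis

We now prove lower bounds that hold for every scheme.

### 4.1. What a Message Can Reveal

Let $C$ denote the message together with the seed. Let $X'$ be a conditionally independent copy of $X$ given $C$. Define

$$\gamma_k=\mathbb E\big\|\mathbb E[f_k(X)\mid C]\big\|^2=\mathbb EP_k(X\cdot X').$$

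**Lemma 3.** *Every $N$-scheme with $V<\infty$ satisfies, for all $\lambda>0$,*

$$V+\lambda B\ge\sum_k\frac{b_k}{\gamma_k+1/\lambda}. \tag{5}$$

*If the scheme is unbiased, then*

$$NV\ge\Big(\sum_k\sqrt{b_kD_k}\Big)^2. \tag{6}$$

*Proof.* Let $Y_k$ be the component of $Y$ of degree $k$, and let $V_k$ and $B_k$ be its contributions to $V$ and $B$. Since $Y_k$ is a function of $C$, we have $\mathbb E\langle Y_k,f_k(X)\rangle\le\sqrt{V_k\gamma_k}$. Conditioning on $X$ instead shows that the same expectation is at least $\sqrt{b_k}-\sqrt{B_k}$. Hence

$$\sqrt{b_k}\le\sqrt{V_k\gamma_k}+\sqrt{B_k}\le\sqrt{(V_k+\lambda B_k)(\gamma_k+1/\lambda)},$$

which gives (5).

For a fixed seed, the encoder partitions $\mathbb S$ into at most $N$ cells. Let $\Pi_k$ be the projection of $L^2(\mu)$ onto the harmonics of degree $k$. Then $D_k\gamma_k$ is the average over seeds of $\sum_E\|\Pi_k\mathbf 1_E\|^2/\mu(E)$, where $E$ runs over the cells of positive measure. Parseval's identity gives $\sum_kD_k\gamma_k\le N$.

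If $B=0$, then $\sqrt{b_kD_k}\le\sqrt{V_k}\sqrt{D_k\gamma_k}$. Summing over $k$ and applying Cauchy–Schwarz proves (6). ∎

**Lemma 4.** *Fix $R,\delta>0$. As $d\to\infty$, we have $\mathbb P(|X\cdot X'|>\rho+\delta)\to0$ uniformly over all encoders of rate $R$.*

*Proof.* We use the rearrangement inequality of Baernstein & Taylor (1976). For measurable $E,E'\subset\mathbb S$ and a bounded nondecreasing function $g$, it states that $\int_E\int_{E'}g(x\cdot x')\,d\mu\,d\mu$ does not decrease when $E$ and $E'$ are replaced by concentric caps of the same measures.

Choose $R<R_1<R_2$ with $\rho_2=1-4^{-R_2}<\rho+\delta/2$, and fix the seed. The cells of measure less than $2^{-R_1d}$ have total measure at most $2^{-(R_1-R)d}$.

For any other cell $E$, apply the rearrangement inequality to $(E,E)$ and to $(E,-E)$. Given $X,X'\in E$, the probability in question is then at most $2\,\mathbb P(Z\cdot Z'>\rho+\delta)$. Here $Z$ and $Z'$ are independent and uniform on a cap of measure $\mu(E)$ centered on the first axis.

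By (3), $\mathbb P(Z_1^2>\rho_2)\le2^{R_1d-R_2(d-1)}\to0$. Rotational symmetry about the axis gives $\mathbb E(Z\cdot Z'-Z_1Z_1')^2\le1/(d-1)$. Chebyshev's inequality completes the proof. ∎

### 4.2. Trading Bias against Variance

**Theorem 2.** *Under Assumption 1, for all $R,\lambda>0$,*

$$\lim_{d\to\infty}\ \inf\,(V+\lambda B)=\sum_{n\ge0}\frac{a_n}{\rho^n+1/\lambda}, \tag{7}$$

*where the infimum is over all schemes of rate $R$.*

*Proof.* Along any sequence of schemes, Lemma 4 and the convergence $P_k(t)\to t^k$ give $\limsup_d\gamma_k\le\rho^k$. The lower bound follows from (5) and Fatou's lemma.

For the upper bound, run cap sampling at a height $0<t<\sqrt\rho$. Output $\bigoplus_{k\le K}c_k\sqrt{b_k}\,\hat f_k$, where $c_k=t^{2k}/(t^{2k}+1/\lambda)$. Then

$$V+\lambda B\ \longrightarrow\ \sum_{k\le K}\frac{a_k}{t^{2k}+1/\lambda}+\lambda\sum_{k>K}a_k .$$

Let $t\uparrow\sqrt\rho$ and $K\to\infty$. ∎

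Letting $\lambda\to\infty$ shows that every sequence of rate-$R$ schemes with $B\to0$ has $\liminf V\ge\kappa(1/\rho)$. This completes the proof of Theorem 1(1).

**Remark 2.** Conversely, if $\kappa(1/\rho)<\infty$, letting $\lambda$ grow slowly with $d$ gives schemes with $B\to0$ and $V\to\kappa(1/\rho)$. The threshold for vanishing bias with bounded variance is therefore

$$R_0=\tfrac12\log_2\frac{\tau}{\tau-1}.$$

For $1<\tau<\infty$, exact unbiasedness costs an additional $R^*-R_0=\frac12\log_2(1+1/\tau)$ bits per coordinate. This lies strictly between $0$ and $\frac12$.

### 4.3. Below the Threshold

The gap between $R_0$ and $R^*$ is caused by harmonics whose degree is proportional to $d$.

*Proof of the lower bound in Theorem 1(2).* Fix $u>\tau$, and let $\zeta>1$ solve $u=\zeta+\zeta^{-1}-1$. Put

$$\alpha=\frac2{\zeta-1},\qquad\beta=\frac1{(\zeta-1)^2(\zeta^2+1)}.$$

Direct calculation gives

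$$\frac{\alpha+2}\alpha=\zeta,\qquad\frac{\alpha+2\beta}{2u}=\zeta^2\beta,\qquad1+\alpha+\beta=\zeta^4\beta. \tag{8}$$

Infinitely many $n$ satisfy $a_n\ge u^{-n}$. For these $n$, take $d=\lfloor2n/(\alpha+2\beta)\rfloor$, $j=\lfloor\beta d/2\rfloor$ and $k=n-2j$. Then $2k/d\to\alpha$ and $2j/d\to\beta$.

Keep only this $j$ in (2), and write $\psi(x)=x\ln x$. Stirling's formula gives

$$\begin{aligned}\frac2d\ln(b_kD_k)\ge{}&2[\psi(\alpha+2)-\psi(\alpha)-\psi(2)]+\psi(\alpha+2\beta)\\&-\psi(\beta)-\psi(1+\alpha+\beta)-(\alpha+2\beta)\ln(2u)-o(1).\end{aligned}$$

By (8), the logarithms multiplying $\alpha$ sum to $2\ln\zeta+\ln(\zeta^2\beta)-\ln(\zeta^4\beta)=0$. Those multiplying $\beta$ sum to $2\ln(\zeta^2\beta)-\ln\beta-\ln(\zeta^4\beta)=0$. What remains is

$$4\ln\frac{\alpha+2}2-\ln(\zeta^4\beta)=\ln\frac{\zeta^2+1}{(\zeta-1)^2}=2A(u).$$

By (6), $V_d(R)\ge2^{-Rd}b_kD_k\ge2^{-Rd}e^{dA(u)-o(d)}$ along these dimensions. Letting $u\downarrow\tau$ proves the bound.

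If $a_n^{1/n}\to1/\tau$ along one parity, then for every large $d$ there is a suitable $n$ within $2$ of $(\alpha+2\beta)d/2$. The same calculation then applies to all large $d$. ∎

### 4.4. Encoders That See the Weights

An encoder that knows the weights of a finite layer can quantize its outputs directly, so Theorem 1(2) does not extend to such encoders. The lower bound of Theorem 2 does extend when the layer is much wider than its input.

**Theorem 3.** *Let $\varphi$ have orthonormal Hermite coefficients $\varphi_n$, with $a_n=\varphi_n^2$ and $\sum_na_n=1$. Let the rows $w_1,\dots,w_m$ of $W$ be independent $\mathcal N(0,I_d)$ vectors, and let $F_W(x)=m^{-1/2}(\varphi(w_i\cdot x))_{i\le m}$. Fix $R,\lambda,\delta>0$, and let $d\to\infty$ with $m/d\to\infty$. With probability tending to one, every rate-$R$ scheme for $F_W$, even one designed for $W$, satisfies*

$$V+\lambda B\ge\sum_n\frac{a_n}{\rho^n+1/\lambda}-\delta .$$

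*Proof.* Let $g$ be bounded and Lipschitz, with Hermite coefficients $g_n$ and $\sum_n\varphi_ng_n>0$. Set $G(x)=m^{-1/2}(g(w_i\cdot x))_{i\le m}$ and $\kappa_g(t)=\sum_ng_n^2t^n$.

With probability tending to one, $\|W\|_{\rm op}\le3\sqrt m$. On this event, $G$ is bounded and Lipschitz with constants depending only on $g$. For fixed $\varepsilon\in(0,1)$, the sphere has an $\varepsilon$-net of size at most $(3/\varepsilon)^d=e^{o(m)}$. Hoeffding's inequality on pairs of net points, together with the uniform continuity of $\kappa_g$ on $[-1,1]$, gives

$$\sup_{x,x'}\big|\langle G(x),G(x')\rangle-\kappa_g(x\cdot x')\big|\to0$$

in probability. Chebyshev's inequality gives $\mathbb E_X\langle F_W(X),G(X)\rangle\to\sum_n\varphi_ng_n$ in probability.

For fixed $W$, the argument of Lemma 3 shows that every scheme satisfies

$$\big(\mathbb E\langle F_W(X),G(X)\rangle\big)^2\le(V+\lambda B)\Big(\mathbb E\langle G(X),G(X')\rangle+\tfrac1\lambda\mathbb E\|G(X)\|^2\Big).$$

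Lemma 4 is uniform over encoders, so the last factor is at most $\sum_ng_n^2(\rho^n+1/\lambda)+o(1)$. Hence

$$V+\lambda B\ge\frac{(\sum_n\varphi_ng_n)^2}{\sum_ng_n^2(\rho^n+1/\lambda)}-o(1).$$

Bounded Lipschitz functions are dense in Gaussian $L^2$. Choose $g$ close enough to the function with coefficients $\varphi_n/(\rho^n+1/\lambda)$. ∎

## 5. Case Studies

We apply the theorems to common blocks in the setting of Section 3.1. Thus the layers are infinitely wide, or there is a single layer whose weights the encoder ignores. Activations are normalized as before. We use the formula $\varphi_n=\mathbb E\varphi^{(n)}(Z)/\sqrt{n!}$, with derivatives taken in the sense of distributions.

### 5.1. GELU

Let $\mathrm{GELU}(z)=z\Phi(z)$, where $\Phi$ is the standard normal distribution function.

**Corollary 1.** *For a GELU layer with pre-activation variance $q>0$, the thresholds are $R^*=\frac12\log_2(1+2q)$ and $R_0=\frac12\log_2(1+q)$. For $0<R<R^*$, we have $V_d(R)=2^{(R^*-R)d+o(d)}$.*

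*Proof.* Take $\varphi(z)=\mathrm{GELU}(\sqrt q\,z)$ before normalization. We have $\mathrm{GELU}''=\Phi'-\Phi'''$. Gaussian convolution then gives, for $n=2i+2$,

$$\mathbb E\varphi^{(n)}(Z)=\frac{(-1)^i(2i-1)!!\;q^{i+1}}{\sqrt{2\pi}\,(1+q)^{i+1/2}}\Big(1+\frac{2i+1}{1+q}\Big).$$

The coefficients with odd $n\ge3$ vanish. Since $((2i-1)!!)^2/(2i)!\asymp i^{-1/2}$, we get $a_n^{1/n}\to q/(1+q)$ along even $n$. Thus $\tau=1+1/q$, and Theorem 1 and Remark 2 apply. ∎

At $q=1$ the threshold is about $0.79$ bits. A two-bit checkpoint is below the threshold once $q>7.5$.

### 5.2. ReLU

Backpropagation through a ReLU layer uses both the activation and the mask $\mathbf 1_{z>0}$.

**Corollary 2.** *Let $\varphi$ be the ReLU or its mask.*

*(1) For $d\ge4$ and any finite $N$, no unbiased $N$-scheme has finite variance.*

*(2) Fix $R>0$. Let $v(\varepsilon)$ be the infimum of $\limsup_dV$ over sequences of rate-$R$ schemes with $\limsup_dB\le\varepsilon$. As $\varepsilon\to0$, we have $\ln v(\varepsilon)=\Theta(\varepsilon^{-2/3})$ for the ReLU and $\ln v(\varepsilon)=\Theta(\varepsilon^{-2})$ for the mask.*

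*Proof.* The second derivative of the ReLU and the first derivative of the mask are point masses at zero. Evaluating derivatives of the normal density at zero gives $a_n\asymp n^{-1-\sigma}$ along one parity. This holds with $\sigma=3/2$ and even $n$ for the ReLU, and with $\sigma=1/2$ and odd $n$ for the mask. The other coefficients with $n\ge2$ vanish.

(1) Fix $d$. Let $k$ have the relevant parity, and let $n=k+2j\in[k^2,2k^2]$. The multiplier of $a_n$ in (2) is

$$D_k\cdot2^{-n}\binom nj\cdot\frac{(k+j)!}{(d/2)_{k+j}}\ \asymp\ k^{d-2}\cdot k^{-1}\cdot k^{2-d}=k^{-1}.$$

Summing over these $n$ gives $b_k\gtrsim k^{-1-2\sigma}\ge k^{-4}$. Hence $\sqrt{b_kD_k}\gtrsim k^{(d-6)/2}$, and the series in (6) diverges for $d\ge4$.

(2) Take $\lambda=\rho^{-K}$ in (7) and keep the terms $n\ge K$. This gives

$$v(\varepsilon)\ge\rho^{-K}\Big(\tfrac12\sum_{n\ge K}a_n-\varepsilon\Big).$$

The tail sum is of order $K^{-\sigma}$. With $K$ a sufficiently small multiple of $\varepsilon^{-1/\sigma}$, we get $v(\varepsilon)\ge\varepsilon\rho^{-K}$.

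For the upper bound, take $K$ a sufficiently large multiple of $\varepsilon^{-1/\sigma}$. Use (4) for the degrees $k\le K$ and discard the rest. Letting $t\uparrow\sqrt\rho$ gives $v(\varepsilon)\le\rho^{-K}$. ∎

### 5.3. Bits against Depth

**Corollary 3.** *Let one layer have kernel $\kappa$ with $1<\tau<\infty$, and put $\chi=\kappa'(1)$. Let $R_L^*$ be the threshold for a block of $L$ such infinitely wide layers. As $L\to\infty$,*

$$R_L^*=\begin{cases}O(1),&\chi<1,\\[2pt] \frac12\log_2L+O(1),&\chi=1,\\[2pt] \frac L2\log_2\chi+O(1),&\chi>1.\end{cases}$$

*The same estimates hold for the threshold for vanishing bias.*

*Proof.* Let $\tau_L$ be the radius of convergence of the $L$-fold composition. All coefficients are nonnegative, so the sequence $\tau_L$ is nonincreasing and

$$\tau_{L+1}=\sup\{t\ge1:\kappa(t)<\tau_L\}>1.$$

If $\chi<1$, some $t>1$ satisfies $\kappa(t)\le t$. Then $\tau_L\ge t$ for all $L$.

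Suppose that $\chi\ge1$. Since $\tau$ is finite, $\kappa$ is not a polynomial. It is therefore strictly convex on $(0,\tau)$, and $\kappa(t)>t$ for all $t>1$. The iterates of any $t>1$ eventually exceed $\tau$, so $\varepsilon_L=\tau_L-1\to0$. For large $L$ we then have $\kappa(\tau_{L+1})=\tau_L$, that is,

$$\varepsilon_L=\chi\,\varepsilon_{L+1}+\tfrac12\kappa''(1)\,\varepsilon_{L+1}^2+O(\varepsilon_{L+1}^3).$$

If $\chi=1$, then $1/\varepsilon_{L+1}-1/\varepsilon_L\to\kappa''(1)/2>0$, and so $\varepsilon_L\asymp1/L$. If $\chi>1$, then $\varepsilon_L$ decays geometrically and $\varepsilon_L/(\chi\varepsilon_{L+1})=1+O(\varepsilon_{L+1})$. The product of these ratios converges, so $\varepsilon_L\asymp\chi^{-L}$.

Now use $R_L^*=\frac12\log_2(1+2/\varepsilon_L)$ and Remark 2. ∎

**Remark 3.** For normalized GELU with $q=1$,

$$\chi=\frac{\mathbb E\,\mathrm{GELU}'(Z)^2}{\mathbb E\,\mathrm{GELU}(Z)^2}=\frac{\frac13+\frac2{3\sqrt3\,\pi}}{\frac13+\frac1{2\sqrt3\,\pi}}\approx1.072 .$$

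Each further recomputed layer thus asymptotically costs about $0.05$ bits per coordinate of the checkpoint. In the chaotic phase $\chi>1$, spacing the checkpoints further apart cannot drive the cost per layer $R_L^*/L$ to zero. Here $d\to\infty$ is taken before $L\to\infty$.

## 6. Conclusion and Possible Future Works

For dot-product blocks in high dimension, we have determined how far the combination of unbiased quantization and recomputation can go. The radius of convergence of the kernel fixes the number of bits required, and the value of the kernel at $1/(1-4^{-R})$ fixes the variance once that number is exceeded.

Three questions remain open. The first is whether an efficient scheme can approach $R^*$. The second is how the variance behaves at $R=R^*$. The third is whether the depth law holds for deep blocks whose width is comparable to $d$ and whose weights are known to the encoder. Our results do not cover that case, nor trained weights.
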